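# An intermediate value theorem for the norms of Lagrange multipliers and application to mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a local minimizer of a Lipschitzian problem with closed constraint sets in Asplund spaces. When the constraint system is calm, known rules give one Lagrange multiplier whose norm does not exceed an explicit bound. For a calm system with a finite-dimensional image space, we prove that every finite number between the lower rate of decrease and the Lipschitz modulus of a localized value function is the exact norm of a multiplier. With an infinite-dimensional image space, the norm is attained up to a normal compactness factor. Neither the interval nor the factor can be improved. If the factor is positive, calmness and a bounded multiplier set for one objective imply that the localized value function is Lipschitz, without any Mangasarian–Fromovitz condition. For smooth functions in finite dimensions, we also characterize the exact upper bound of the multiplier set of a given objective. The results are applied to programs with equilibrium constraints.

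**Keywords** Lagrange multipliers · Nonsmooth analysis · Calmness · Value function · Constraint qualification · Asplund space · Mathematical programs with equilibrium constraints

**Mathematics Subject Classification** 49J52 · 49J53 · 90C31 · 90C33

## 1 Introduction

Let $X$ and $Y$ be Asplund spaces, and let $\Omega\subset X$ and $\Lambda\subset Y$ be closed. We fix a local minimizer $\bar x$ of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)\in\Lambda,\quad x\in\Omega, \tag{1}$$

where $f:X\to\mathbb R$ and $F:X\to Y$ are Lipschitz near $\bar x$. We write $l_f$ for the Lipschitz modulus of $f$ at $\bar x$. In terms of the limiting constructions recalled in Sect. 2, the set of Lagrange multipliers is

$$\mathcal L:=\{y^*\in N(F(\bar x);\Lambda):\ 0\in\partial f(\bar x)+D_N^*F(\bar x)(y^*)+N(\bar x;\Omega)\}.$$

This set need not be convex or connected. Two questions guide the paper:

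1. Which numbers are norms of Lagrange multipliers?
2. What does boundedness of $\mathcal L$ imply when it is known for only one objective?

For smooth nonlinear programs, Gauvin [1] showed that the multiplier set of a single objective is nonempty and bounded exactly when the Mangasarian–Fromovitz constraint qualification (MFCQ) holds. Extensions were given by Zowe and Kurcyusz [2] and Jourani [3]. Movahedian [4] treated (1) in the present generality. The main theorem there [4, Theorem 4.3] assumes one of three constraint qualifications with constant $c$ and gives, for every $\nu>l_f/c$, a multiplier of norm at most $\nu$. The same paper characterizes a uniform bound on the multiplier sets of all objectives [4, Theorem 4.4]. Each of the three qualifications implies calmness, and calmness alone is known to give a multiplier with such a bound. This goes back to Clarke [5] and Burke [6]; see also [7, Proposition 8.32] and [8, Sect. 7]. Recent dual conditions in Asplund spaces under calmness and its directional version appear in [9, 10].

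Some individual norms are also understood. For smooth inequality constraints, Bertsekas [11] related the multiplier of least norm to the best rate of cost improvement. In finite dimensions, the Lipschitz modulus of a locally Lipschitz function is the largest norm of its limiting subgradients [7, Theorem 9.13]. Subgradients of value functions are estimated by multipliers in [12–14]. In [12, 13], Lipschitz continuity of the value function is derived from the absence of nonzero abnormal multipliers, which is the form that MFCQ takes for (1).

These results produce one multiplier at a time. If the multiplier set is convex, the norms between two given ones are attained as well. No such argument is available in general. Henrion [15] showed that the limiting subdifferential of a Lipschitz function can be homeomorphic to the Cantor set, although functions of one variable are much more rigid. We prove that a whole interval of norms is nevertheless attained.

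To describe the interval, put $M(w):=\{x\in\Omega: F(x)+w\in\Lambda\}$ for $w\in Y$. The mapping $M$ is *calm* at $(0,\bar x)$ if, for some $\kappa'\ge0$,

$$d(x,M(0))\le\kappa'\|w\|\quad\text{for all } x\in M(w)\text{ with }(x,w)\text{ near }(\bar x,0).$$

The infimum $\kappa$ of such constants is its *modulus*. Fix a closed ball $U=\mathbb B(\bar x;r_0)$ on which $f$ and $F$ are Lipschitz and such that $\bar x$ minimizes $f$ on $M(0)\cap U$. Fix also $\tau\ge0$, and define the *localized value function*

$$v(w):=\inf\{f_\tau(x):x\in M(w)\cap U\},\qquad f_\tau(x):=f(x)+\tau\|x-\bar x\|^2. \tag{2}$$

The quadratic term only serves to isolate $\bar x$. One may take $\tau=0$ if $\dim X<\infty$ and $\bar x$ is the only minimizer in $U$. Let

$$\alpha:=\liminf_{r\downarrow0}\frac1r\sup_{\|w\|\le r}\big(v(0)-v(w)\big),$$

and let $\beta$ be the Lipschitz modulus of $v$ at $0$, with $\beta=\infty$ if $v$ is not Lipschitz near $0$.

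Suppose that $M$ is calm, $\tau>0$, $U$ is small enough and $\dim Y<\infty$. Then $\alpha\le\kappa l_f$, and our main theorem gives

$$[\alpha,\beta]\cap\mathbb R\ \subset\ \{\|y^*\|:y^*\in\mathcal L\}. \tag{3}$$

Thus, for each $\nu\ge\kappa l_f$, the conclusion "of norm at most $\nu$" becomes "of norm exactly $\nu$", unless $v$ is Lipschitz with modulus less than $\nu$. In particular, a bounded multiplier set for the one objective $f$ makes $v$ Lipschitz, even though MFCQ may fail. To our knowledge, (3) and this consequence are new also in finite dimensions.

Section 2 collects the tools. Section 3 shows that a gap in the norms of approximate multipliers forces perturbed constraint systems to be solvable. Section 4 proves (3), its version for arbitrary Asplund spaces, its consequences and its sharpness. Section 5 treats equilibrium constraints.

## 2 Preliminaries

We follow the notation of [16]. The closed ball with center $x$ and radius $r$ is $\mathbb B(x;r)$, and $\mathbb B^*$ is the dual unit ball. The indicator function of a set $S$ is $\delta_S$, and $\inf\emptyset=\infty$. The space $X\times Y$ carries the sum norm and is again Asplund. Bounded sequences in the dual of an Asplund space have weak* convergent subsequences.

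For a function $\varphi$ finite at $x$, the *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of all $x^*$ such that

$$\varphi(x')-\varphi(x)\ge\langle x^*,x'-x\rangle-o(\|x'-x\|).$$

The *Fréchet normal cone* is $\widehat N(x;S):=\widehat\partial\delta_S(x)$. For lower semicontinuous $\varphi$, the *limiting subdifferential* $\partial\varphi(x)$ consists of the weak* limits of sequences $x_k^*\in\widehat\partial\varphi(x_k)$ with $x_k\to x$ and $\varphi(x_k)\to\varphi(x)$. For closed $S$ we put $N(x;S):=\partial\delta_S(x)$. The *normal coderivative* of $F$ is

$$D_N^*F(\bar x)(y^*):=\{x^*:(x^*,-y^*)\in N((\bar x,F(\bar x));\operatorname{gph}F)\}.$$

A closed set $S$ is *sequentially normally compact* (SNC) at $x$ if every weak* null sequence $x_k^*\in\widehat N(x_k;S)$ with $x_k\to x$ is norm null.

We use the following two standard results.

**Theorem 2.1** [17] *Let $\varphi$ be proper, lower semicontinuous and bounded below on a complete metric space. For every $\gamma>0$ there is a point $\hat z$ with $\varphi(\hat z)\le\inf\varphi+\gamma$ that minimizes $\varphi+\gamma d(\cdot,\hat z)$.*

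**Theorem 2.2** [16, Theorem 2.33] *Let $\varphi_1,\dots,\varphi_n$ be functions on an Asplund space that are finite at $z$ and lower semicontinuous near $z$. Assume that all but one are Lipschitz near $z$. For every $z^*\in\widehat\partial(\varphi_1+\dots+\varphi_n)(z)$ and every $\gamma>0$, there are $z_i\in\mathbb B(z;\gamma)$ and $z_i^*\in\widehat\partial\varphi_i(z_i)$ with $\|z_1^*+\dots+z_n^*-z^*\|\le\gamma$.*

## 3 Approximate multipliers of a general constraint system

Throughout, $C\subset Y^*$ denotes a nonempty weak* compact convex set and $\sigma_C(w):=\max_{y^*\in C}\langle y^*,w\rangle$. We measure distances of multipliers from $C$, so norms correspond to $C=\{0\}$. For $0<\eta<r_0$ put

$$\Gamma:=\{(x,w):x\in M(w)\cap U\},$$

$$O_\eta:=\{(x,w):\|x-\bar x\|<\eta,\ \|F(x)+w-F(\bar x)\|<\eta\}.$$

The set $\Gamma$ is closed, and $O_\eta$ is an open neighborhood of $(\bar x,0)$. The first notion below is of the kind used in the theory of asymptotic stationarity [18].

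**Definition 3.1**

1. $A_\eta$ is the set of all $y^*\in Y^*$ for which there are $x\in\Omega$, $u\in\Lambda$ and $x^*\in X^*$ such that $\|x-\bar x\|$, $\|u-F(\bar x)\|$ and $\|x^*\|$ are less than $\eta$, and
$$y^*\in\widehat N(u;\Lambda),\qquad x^*\in\widehat\partial\big(f+\langle y^*,F\rangle+\delta_\Omega\big)(x). \tag{4}$$
2. $\Sigma_C$ is the set of finite limits of sequences $d(y_k^*,C)$ with $y_k^*\in A_{\eta_k}$ and $\eta_k\to0$. We write $\Sigma:=\Sigma_{\{0\}}$.
3. The *normal compactness factor* $\theta\in[0,1]$ is the infimum of $\|y^*\|$ over all weak* limits $y^*$ of sequences of unit vectors $y_k^*\in\widehat N(u_k;\Lambda)$ with $u_k\to F(\bar x)$. If there is no such sequence, then $\theta:=1$.

**Lemma 3.1** *If $\dim Y<\infty$, then $\theta=1$. If $Y$ is separable or reflexive and $\Lambda$ is SNC at $F(\bar x)$, then $\theta>0$.*

*Proof* The first assertion is clear. For the second, suppose that $\theta=0$. For each $j$, choose unit vectors $y^*_{jk}\in\widehat N(u_{jk};\Lambda)$ such that $u_{jk}\to F(\bar x)$ and $y^*_{jk}\xrightarrow{w^*}y_j^*$ as $k\to\infty$, where $\|y_j^*\|<1/j$. Let $Z$ be the closed linear span of all these functionals.

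The weak* topology is metrizable on the unit ball of $Z$, because either $Y$ is separable or $Z$ is separable and reflexive. A diagonal choice therefore gives $u_{jk_j}\to F(\bar x)$ and $y^*_{jk_j}\xrightarrow{w^*}0$. Hence $\Lambda$ is not SNC at $F(\bar x)$. □

The next lemma connects $\Sigma_C$ with exact multipliers.

**Lemma 3.2** *Let $\nu\in\Sigma_C$. Then there is $y^*\in\mathcal L$ with $d(y^*,C)\le\nu$ and with the following properties:*

1. *If $\dim Y<\infty$, then $d(y^*,C)=\nu$.*
2. *If $C=\{0\}$, then $\|y^*\|\ge\theta\nu$.*

*Moreover, if $X$ and $Y$ are finite-dimensional and $f$ and $F$ are continuously differentiable near $\bar x$, then $\Sigma=\{\|y^*\|:y^*\in\mathcal L\}$.*

*Proof* Take $y_k^*\in A_{\eta_k}$ with $\eta_k\to0$ and $d(y_k^*,C)\to\nu$. This sequence is bounded. Theorem 2.2, applied to (4), gives points $x_k^1,x_k^2,x_k^3\to\bar x$ and

$$a_k^*\in\widehat\partial f(x_k^1),\qquad b_k^*\in\widehat\partial\langle y_k^*,F\rangle(x_k^2),\qquad z_k^*\in\widehat N(x_k^3;\Omega)$$

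with $\|a_k^*+b_k^*+z_k^*\|\to0$. The sequences $a_k^*$ and $b_k^*$ are bounded by Lipschitz continuity, and hence so is $z_k^*$. The inclusion for $b_k^*$ implies that $(b_k^*,-y_k^*)$ is a Fréchet normal to $\operatorname{gph}F$ at $(x_k^2,F(x_k^2))$.

Pass to weak* convergent subsequences. By the definitions of the limiting constructions, the limit $y^*$ of $y_k^*$ belongs to $\mathcal L$. The sets $C+t\mathbb B^*$ are weak* compact, so $d(y^*,C)\le\nu$. If $\dim Y<\infty$, the convergence is in norm and equality holds. If $C=\{0\}$ and $\nu>0$, then $y_k^*/\|y_k^*\|\xrightarrow{w^*}y^*/\nu$, which gives assertion 2.

In the smooth finite-dimensional case, let $y^*\in\mathcal L$. Then $z^*:=-\nabla f(\bar x)-\nabla F(\bar x)^*y^*$ lies in $N(\bar x;\Omega)$. Choose $y_k^*\in\widehat N(u_k;\Lambda)$ and $z_k^*\in\widehat N(x_k;\Omega)$ with $(u_k,x_k,y_k^*,z_k^*)\to(F(\bar x),\bar x,y^*,z^*)$. Then (4) holds with $x_k^*:=\nabla f(x_k)+\nabla F(x_k)^*y_k^*+z_k^*\to0$. Thus $\|y^*\|\in\Sigma$. □

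We now introduce a penalty with two slopes. For $0\le a\le b$ and $\xi\ge0$, let

$$\psi(h):=\sigma_C(h)+\max\{a\|h\|,\ b\|h\|-\xi\}. \tag{5}$$

This function is convex and Lipschitz, and $\psi(0)=0$. The larger slope will keep minimizers in a prescribed neighborhood. The smaller one will become a Lipschitz constant.

**Lemma 3.3** *Every $h^*\in\partial\psi(h)$ satisfies $d(h^*,C)\le b$. If $h\ne0$, then also $d(h^*,C)\ge a$.*

*Proof* By the convex sum rule, $h^*=c^*+k^*$, where $c^*\in C$, $\langle c^*,h\rangle=\sigma_C(h)$, and $k^*$ is a subgradient of the maximum in (5). That maximum is $b$-Lipschitz, so $\|k^*\|\le b$. It vanishes at $0$, so the subgradient inequality gives $\langle k^*,h\rangle\ge a\|h\|$. Hence $\langle h^*-y^*,h\rangle\ge a\|h\|$ for every $y^*\in C$. □

The following theorem is the basis of our results. Its proof adapts two familiar devices: the Pasch–Hausdorff envelope [7, Example 9.11] and the use of Ekeland's principle in metric regularity theory [19].

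**Theorem 3.1** *Let $\psi$ be given by (5). Suppose that, for some $\eta\in(0,r_0)$ and $\delta>0$,*

$$d(y^*,C)\notin[a-\delta,b+\delta]\quad\text{for all }y^*\in A_\eta. \tag{6}$$

*Let $D=D_X\times D_Y\subset O_\eta$ be a product of closed balls, and let $q:X\to\mathbb R$ be Lipschitz on $D_X$ with constant $\ell<\eta$. For $p\in Y$ put*

$$\Phi_p(x,w):=f(x)+q(x)+\psi(p-w),\qquad m(p):=\inf_{\Gamma\cap D}\Phi_p .$$

*If*

$$m(p)<\inf_{\Gamma\cap\operatorname{bd}D}\Phi_p, \tag{7}$$

*then $a>0$ and*

$$\inf\{f(x)+q(x):(x,p)\in\Gamma\cap D\}=m(p). \tag{8}$$

*Proof* Take any $\gamma>0$ so small that $2\gamma\le\delta$, $\ell+2\gamma<\eta$, and $m(p)+\gamma$ is less than the right side of (7). Theorem 2.1 gives a point $\hat z=(\hat x,\hat w)\in\Gamma\cap D$ with $\Phi_p(\hat z)\le m(p)+\gamma$ that minimizes $\Phi_p+\gamma\|\cdot-\hat z\|$ on $\Gamma\cap D$. By the choice of $\gamma$, this point is interior to $D$. It is therefore a local minimizer on $X\times Y$ of the sum of the three functions

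$$f(x)+\delta_\Gamma(x,w),\qquad \psi(p-w),\qquad q(x)+\gamma\|(x,w)-\hat z\|.$$

Near $\hat z$, the two components of any Fréchet subgradient of the third function have norms at most $\ell+\gamma$ and $\gamma$. Theorem 2.2 thus gives $(x,w)\in\Gamma\cap\operatorname{int}D$, a vector $h$ as close to $p-\hat w$ as we wish, and

$$(x^*,y^*)\in\widehat\partial(f+\delta_\Gamma)(x,w),\qquad h^*\in\partial\psi(h),$$

such that $\|x^*\|\le\ell+2\gamma<\eta$ and $\|y^*-h^*\|\le2\gamma\le\delta$. If $\hat w\ne p$, we arrange that $h\ne0$.

The first inclusion says that, for $(x',w')\in\Gamma$,

$$f(x')-f(x)\ge\langle x^*,x'-x\rangle+\langle y^*,w'-w\rangle-o(\|x'-x\|+\|w'-w\|). \tag{9}$$

Put $u:=F(x)+w$. Testing (9) with $(x,u'-F(x))$ for $u'\in\Lambda$ gives the first relation in (4). Testing it with $(x',u-F(x'))$ for $x'\in\Omega$ near $x$ gives the second, because $F$ is Lipschitz. Hence $y^*\in A_\eta$.

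If $a=0$ or $\hat w\ne p$, Lemma 3.3 gives $a\le d(h^*,C)\le b$, and this contradicts (6). Thus $a>0$ and $\hat w=p$. It follows that $f(\hat x)+q(\hat x)\le m(p)+\gamma$. Letting $\gamma\downarrow0$ gives "$\le$" in (8). The reverse inequality holds because $\psi(0)=0$. □

Condition (6) is available whenever $[a,b]\cap\Sigma_C=\emptyset$. Indeed, if it failed for $\eta=\delta=1/k$ and all large $k$, a subsequence of the corresponding distances would converge to a point of $[a,b]\cap\Sigma_C$.

## 4 Multipliers of prescribed norm for a general optimization problem

The function $v$ in (2) carries information about $\bar x$ only if nearly optimal points approach $\bar x$. We express this by the following well-posedness condition.

**(W)** If $(x_k,w_k)\in\Gamma$, $w_k\to0$ and $\limsup_k f_\tau(x_k)\le f(\bar x)$, then $x_k\to\bar x$.

Arguing by contradiction, one sees that (W) gives, for every $\rho>0$, a number $\mu\in(0,\rho)$ such that

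$$f_\tau(x)\ge f(\bar x)+\mu\quad\text{whenever }(x,w)\in\Gamma,\ \|w\|\le\mu,\ \|x-\bar x\|\ge\rho. \tag{10}$$

**Lemma 4.1** *Condition (W) holds in each of the following cases:*

1. *$\dim X<\infty$, and either $\tau>0$ or $\bar x$ is the only minimizer of $f$ on $M(0)\cap U$.*
2. *$M$ is calm at $(0,\bar x)$, $\tau>0$, and $U$ is sufficiently small.*

*If (W) holds and $M$ is calm at $(0,\bar x)$ with modulus $\kappa$, then $\alpha\le\kappa l_f$.*

*Proof* In case 1, every cluster point $x$ of a sequence as in (W) lies in $M(0)\cap U$ and satisfies $f_\tau(x)\le f(\bar x)$. So $x=\bar x$.

Now let $M$ be calm, and let $L>\kappa l_f$. Write $L=\kappa'l'$ with $\kappa'>\kappa$ and $l'>l_f$. For $(x,w)\in\Gamma$ near $(\bar x,0)$ there is $x'\in M(0)$ with $\|x'-x\|\le\kappa'\|w\|$. Therefore

$$f(x)\ge f(x')-L\|w\|\ge f(\bar x)-L\|w\|. \tag{11}$$

In case 2, take $U$ so small that (11) holds, for one such $L$, at all $(x,w)\in\Gamma$ with $w$ small. Then $\tau\|x_k-\bar x\|^2\le f_\tau(x_k)-f(\bar x)+L\|w_k\|$ for large $k$, which proves (W).

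Finally, (10) and (11) give $v(w)\ge v(0)-L\|w\|$ near $0$ for every $L>\kappa l_f$. Hence $\alpha\le\kappa l_f$. □

We need versions of $\alpha$ and $\beta$ relative to $C$:

$$\alpha_C:=\liminf_{r\downarrow0}\frac1r\sup_{\|w\|\le r}\big(v(0)-v(w)-\sigma_C(-w)\big),$$

$$\beta_C:=\inf\{t\ge0:\ v(p)\le v(w)+\sigma_C(p-w)+t\|p-w\|\text{ for all }p,w\text{ near }0\}.$$

For $C=\{0\}$ these are $\alpha$ and $\beta$. Clearly $\alpha_C\ge0$, and taking $p=0$ shows that $\alpha_C\le\beta_C$. Since $C$ is bounded, $\alpha_C$ is finite exactly when $\alpha$ is. We can now state the main result.

**Theorem 4.1** *Assume (W). Then $[\alpha_C,\beta_C]\cap\mathbb R\subset\Sigma_C$ for every nonempty weak\* compact convex set $C\subset Y^*$. In particular:*

1. *For every finite $\nu\in[\alpha,\beta]$ there is $y^*\in\mathcal L$ with $\theta\nu\le\|y^*\|\le\nu$.*
2. *If $\dim Y<\infty$, then for every finite $\nu\in[\alpha_C,\beta_C]$ there is $y^*\in\mathcal L$ with $d(y^*,C)=\nu$. Thus (3) holds.*

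*Proof* By Lemma 3.2 it suffices to prove the inclusion. We may assume that $f(\bar x)=v(0)=0$. Let $\nu\ge\alpha_C$ be finite and suppose that $\nu\notin\Sigma_C$. We show that $\beta_C<\nu$.

There are $\eta\in(0,r_0)$ and $\delta>0$ such that $|d(y^*,C)-\nu|>2\delta$ for all $y^*\in A_\eta$. Hence (6) holds with

$$a:=\max\{\nu-\delta,0\},\qquad b:=\nu+\delta.$$

Choose $\rho>0$ with $2\tau\rho<\eta$ and $\mathbb B(\bar x;\rho)\times\mathbb B(0;\rho)\subset O_\eta$. Let $\mu$ be as in (10), and put $R:=\sup_{y^*\in C}\|y^*\|$. Since $\alpha_C\le\nu$, there is $r\in(0,\mu]$ with $Rr\le\mu/2$ and

$$v(w)+\sigma_C(-w)\ge-(\nu+\delta/2)r\quad\text{for all }\|w\|\le r. \tag{12}$$

We apply Theorem 3.1 with

$$\xi:=\delta r/4,\qquad q:=\tau\|\cdot-\bar x\|^2,\qquad D:=\mathbb B(\bar x;\rho)\times\mathbb B(0;r).$$

Let $(x,w)\in\Gamma$ with $\|w\|\le r$. If $\|w\|=r$, then (12) gives

$$\Phi_0(x,w)\ge-(\nu+\delta/2)r+br-\xi=\xi.$$

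If $\|x-\bar x\|\ge\rho$, then (10) gives $\Phi_0(x,w)\ge\mu-Rr\ge\mu/2$. Also, $\Phi_0(\bar x,0)=0$ and $|\Phi_p-\Phi_0|\le(R+b)\|p\|$.

Fix $p$ with $2(R+b)\|p\|<\min\{\xi,\mu/2\}$. At both kinds of points just considered, $\Phi_p$ exceeds $\Phi_p(\bar x,0)$ by at least a fixed positive amount. This has two consequences. First, (7) holds. Second, $m(p)$ is the infimum of $\Phi_p$ over all $(x,w)\in\Gamma$ with $\|w\|\le r$.

Theorem 3.1 now gives $a>0$, so that $a=\nu-\delta$, and

$$v(p)\le m(p)\le v(w)+\psi(p-w)\quad\text{for all }\|w\|\le r.$$

If $p$ and $w$ are so small that $(b-a)\|p-w\|\le\xi$, then $\psi(p-w)=\sigma_C(p-w)+a\|p-w\|$. Hence $\beta_C\le\nu-\delta$. □

For calm systems the result takes the following form.

**Theorem 4.2** *Let $M$ be calm at $(0,\bar x)$ with modulus $\kappa$. Assume (W), which holds automatically if $\tau>0$ and $U$ is sufficiently small. Then some $y^*\in\mathcal L$ satisfies $\|y^*\|\le\alpha\le\kappa l_f$. Moreover, for every real $\nu\ge\kappa l_f$, at least one of the following holds:*

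1. *There is $y^*\in\mathcal L$ with $\theta\nu\le\|y^*\|\le\nu$. When $\dim Y<\infty$, this means $\|y^*\|=\nu$.*
2. *The function $v$ is Lipschitz near $0$ with modulus less than $\nu$.*

*Proof* Lemma 4.1 gives $\alpha\le\kappa l_f$. Apply Theorem 4.1 at the level $\alpha$ to get the first claim. If assertion 2 fails, then $\alpha\le\nu\le\beta$, and Theorem 4.1 gives assertion 1. □

*Remark 4.1* In [4] both constraints are perturbed, and a multiplier is a pair $(z^*,y^*)$ with $z^*\in N(\bar x;\Omega)$. That setting is the special case in which $F$, $\Lambda$ and $\Omega$ are replaced by $x\mapsto(x,F(x))$, $\Omega\times\Lambda$ and $X$. By [4, Theorem 4.2], each hypothesis of [4, Theorem 4.3] makes the resulting mapping $M$ calm. The conditions called (sRCQ1) and (sRCQ2) give $\kappa\le1/c$, while (RCQ) bounds every multiplier by $l_f/c$ directly. So the first claim of Theorem 4.2 contains [4, Theorem 4.3]. The bound $\kappa l_f$ is known in substance, as noted in Sect. 1. The new part is the alternative at every level $\nu$.

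We turn to the second question of the introduction.

**Theorem 4.3** *Assume (W) and $\alpha<\infty$.*

1. *If $\theta>0$ and $\mathcal L$ is bounded, then $v$ is Lipschitz near $0$ and $\beta\le\theta^{-1}\sup_{y^*\in\mathcal L}\|y^*\|$.*

*If $\dim Y<\infty$, the following also hold.*

2. *If, for one real $\nu\ge\alpha$, no multiplier has norm $\nu$, then $\beta<\nu$.*
3. *If $\mathcal L=\{y^*\}$, then $v$ is strictly differentiable at $0$ with derivative $y^*$.*
4. *If $\mathcal L$ has one-dimensional Hausdorff measure zero, then $v$ is Lipschitz near $0$ and directionally differentiable at $0$, and $-v$ is Clarke regular at $0$. If $\mathcal L$ is finite, then for each $h\in Y$ there is $y^*\in\mathcal L$ with $v'(0;h)=\langle y^*,h\rangle$.*

*Proof* Assertions 1 and 2 follow at once from Theorem 4.1. For assertion 3, take $C=\{y^*\}$. The nonempty set $[\alpha_C,\beta_C]\cap\mathbb R$ is contained in $\{0\}$. So $\beta_C=0$, which is strict differentiability.

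For assertion 4 we may take the norm of $Y$ to be Euclidean, since the hypotheses and conclusions do not depend on this choice. If $C$ is a singleton, then $\{d(y^*,C):y^*\in\mathcal L\}$ has Lebesgue measure zero. Theorem 4.1 therefore gives $\alpha_C=\beta_C<\infty$. In particular, $v$ is Lipschitz near $0$ with some constant $L$.

Fix a unit vector $h$ and $t>0$, and let $C=\{th\}$. Put

$$d_-:=\liminf_{p\to0,\ r\downarrow0}\frac{v(p+rh)-v(p)}r,\qquad d_+:=\limsup_{r\downarrow0}\frac{v(rh)-v(0)}r .$$

Taking $w=p+rh$ in the definition of $\beta_C$ gives $\beta_C\ge t-d_-$. Next, let $\|w\|\le r$ and $s:=\|w-rh\|$. Then $\langle h,w\rangle\le r-s^2/(2r)$, so for small $r$

$$v(0)-v(w)+t\langle h,w\rangle\le v(0)-v(rh)+Ls+tr-\frac{ts^2}{2r}\le v(0)-v(rh)+tr+\frac{L^2r}{2t}.$$

Consequently

$$t-d_-\le\beta_C=\alpha_C\le t-d_++\frac{L^2}{2t}. \tag{13}$$

Letting $t\to\infty$ gives $d_+\le d_-$. Thus $v'(0;h)$ exists and equals $d_-$. Since $-d_-$ is the Clarke directional derivative of $-v$ at $0$ in the direction $h$, the function $-v$ is Clarke regular there.

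If $\mathcal L$ is finite, Theorem 4.1 gives one $y^*\in\mathcal L$ with $\|th-y^*\|=\beta_{\{th\}}$ for arbitrarily large $t$. Since $\|th-y^*\|-t\to-\langle y^*,h\rangle$, relation (13) yields $\langle y^*,h\rangle=v'(0;h)$. □

A special case is a pointwise test for Lipschitz continuity that does not involve singular subgradients.

**Corollary 4.1** *Let $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous with $\varphi(0)=0$. Suppose that $\varphi(w)\ge-L\|w\|$ near $0$ for some $L\ge0$. If $\varphi$ is not Lipschitz near $0$, then $\partial\varphi(0)$ contains an element of every norm $\nu\ge L$. In particular, $\varphi$ is Lipschitz near $0$ if $\partial\varphi(0)$ is bounded.*

*Proof* Take $\Omega=\operatorname{epi}\varphi$, $f(s,t)=t$, $F(s,t)=-s$, $\Lambda=\{0\}$ and $\tau=0$. Let $U$ be the unit ball of the norm $\max\{\|s\|,|t|\}$. Then $\mathcal L=\partial\varphi(0)$, and (W) holds by Lemma 4.1. For small $w$, we have $v(w)=\varphi(w)$ if $\varphi(w)\le1$, and $v(w)=\infty$ otherwise. So $\alpha\le L$, and $\beta=\infty$ if $\varphi$ is not Lipschitz near $0$. Apply Theorem 4.1. □

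Theorem 4.3 bounds $\beta$ by the multipliers, but there may be multipliers of norm greater than $\beta$. To identify the exact upper bound, we also consider approximate local minimizers of nearby problems.

**Definition 4.1** Let $(x,w)\in\Gamma$, $\varepsilon>0$ and $L,\nu\ge0$. We call the pair $(x,w)$

1. *$(\varepsilon,L)$-calm* if $f(x')+\varepsilon\|x'-x\|\ge f(x)-L\|w'-w\|$ for all $(x',w')\in\Gamma$ near $(x,w)$;
2. *$(\varepsilon,\nu)$-stable* if there is $K\ge0$ such that, for every $p$ near $w$, some $x'\in M(p)$ satisfies
$$\|x'-x\|\le K\|p-w\|,\qquad f(x')+\varepsilon\|x'-x\|\le f(x)+\nu\|p-w\|.$$

The next theorem needs neither (W) nor a constraint qualification.

**Theorem 4.4** *For $\nu\ge0$, the following assertions are equivalent:*

1. *$\Sigma\subset[0,\nu]$.*
2. *For all $L\ge0$ and $\nu'>\nu$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every $(\varepsilon,L)$-calm pair within distance $\varepsilon$ of $(\bar x,0)$ is $(2\varepsilon,\nu')$-stable.*

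*If $X$ and $Y$ are finite-dimensional and $f$ and $F$ are continuously differentiable near $\bar x$, both are equivalent to $\mathcal L\subset\nu\mathbb B^*$.*

*Proof* Assume assertion 1. Put $C=\{0\}$, $a:=(\nu+\nu')/2$ and $b:=\max\{a,L\}+1$. Since $[a,b]\cap\Sigma=\emptyset$, condition (6) holds for some $\eta$ and $\delta$. Choose $\varepsilon_0\in(0,1]$ with $2\varepsilon_0<\eta$ and $\mathbb B((\bar x,0);\varepsilon_0)\subset O_\eta$.

Let $(x,w)$ be a calm pair as in assertion 2. Choose $\rho>0$ such that $D:=\mathbb B(x;\rho)\times\mathbb B(w;\rho)$ lies in $O_\eta$ and the calmness inequality holds on $\Gamma\cap D$. Take $q:=2\varepsilon\|\cdot-x\|$ and $\xi:=\varepsilon\rho/2$. For $(x',w')\in\Gamma\cap\operatorname{bd}D$ we have

$$\Phi_w(x',w')-\Phi_w(x,w)\ge\varepsilon\|x'-x\|+(b-L)\|w'-w\|-\xi\ge\xi .$$

Since $\psi$ is Lipschitz, (7) holds for all $p$ near $w$. For $p$ close enough to $w$ we also have $m(p)\le\Phi_p(x,w)=f(x)+a\|p-w\|$. If $p\ne w$, then (8) and $a<\nu'$ give a point $x'$ with $(x',p)\in\Gamma\cap D$ and

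$$f(x')+2\varepsilon\|x'-x\|\le f(x)+\nu'\|p-w\|.$$

Together with the calmness inequality, this yields $\varepsilon\|x'-x\|\le(L+\nu')\|p-w\|$. For $p=w$ take $x'=x$. This proves assertion 2.

Conversely, assume assertion 2. Let $\lambda\in\Sigma$ and $\nu'>\nu$. Put $L:=\lambda+2$, and let $\varepsilon:=\varepsilon_0$ be the corresponding number. Consider any $y^*\in A_\eta$ with $\|y^*\|\le\lambda+1$. Take $x,u,x^*$ as in (4) and put $w:=u-F(x)$. If $\eta$ is small enough, then $\|x^*\|<\varepsilon/2$ and $(x,w)$ lies within $\varepsilon$ of $(\bar x,0)$.

For $(x',w')\in\Gamma$, write the two inequalities expressed by (4) at $u'=F(x')+w'$ and at $x'$. Adding them gives (9). Hence $(x,w)$ is $(\varepsilon,L)$-calm, and so it is $(2\varepsilon,\nu')$-stable. Inserting the points given by stability into (9), we obtain

$$\langle y^*,p-w\rangle\le\nu'\|p-w\|+o(\|p-w\|)\quad\text{as }p\to w.$$

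Thus $\|y^*\|\le\nu'$. Since $\lambda$ is a limit of such norms and $\nu'>\nu$ is arbitrary, $\lambda\le\nu$.

The last assertion follows from Lemma 3.2. □

**Corollary 4.2** *Let $M$ be calm at $(0,\bar x)$, let $\theta>0$, and let $\mathcal L$ be bounded. Then there is $K\ge0$ with $d(\bar x,M(p))\le K\|p\|$ for all $p$ near $0$. In particular, all slightly perturbed systems are solvable.*

*Proof* By Lemma 3.2, $\Sigma$ is bounded. By (11), there is $L$ such that $(\bar x,0)$ is $(\varepsilon,L)$-calm for every $\varepsilon>0$. Apply Theorem 4.4. □

We close the section by showing that the results are sharp. First, the interval in (3) cannot be enlarged, and outside it the set of norms can be any closed set.

**Theorem 4.5** *Let $0\le a\le b\le\infty$ with $a<\infty$, and let $E\subset[0,\infty)$ be a closed set containing $[a,b]\cap\mathbb R$. There is a problem (1) with $X=\mathbb R^3$, $Y=\mathbb R$, linear $f$ and $F$, and a unique minimizer, for which, with $\tau=0$,*

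$$\alpha=a,\qquad\beta=b,\qquad\mathcal L=E.$$

*Proof* Choose a possibly finite or empty sequence $(s_n)_{n\ge1}$ in $E\setminus[a,b]$ that is dense in this set. Let $\Omega$ be the closure of the union of the rays generated by

- $-(1,a,0)$, and also $(1,b,0)$ if $b<\infty$;
- $d_n:=(1,s_n,1/n)$ if $s_n>b$;
- $d_n:=-(1,s_n,1/n)$ if $s_n<a$.

Every ray of the cone $\Omega$ is generated by $(1,s,t)$ with $s\ge b$, by $-(1,s,t)$ with $s\le a$, or by $(0,1,0)$. Here $s\in E$ and $0\le t\le1$.

Put $f(x)=x_2$, $F(x)=-x_1$ and $\Lambda=\{0\}$. The origin is the only minimizer. Near $0$ we have $v(w)=aw$ for $w\le0$ and $v(w)=bw$ for $w>0$, where the latter is $\infty$ if $b=\infty$. Thus $\alpha=a$ and $\beta=b$. Moreover, $y^*\in\mathcal L$ if and only if $(y^*,-1,0)\in N(0;\Omega)$.

Let Fréchet normals at points $x^k\in\Omega$ converge to $(y^*,-1,0)$. If $x^k=0$ infinitely often, testing with the generators in the first item gives $a\le y^*\le b$. Otherwise the normals are eventually orthogonal to $x^k\ne0$. For large $k$ they are then orthogonal to vectors $(1,s^k,t^k)$ with $s^k\in E$ and $0\le t^k\le1$, which forces $s^k\to y^*$. In both cases $y^*\in E$.

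Conversely, for real $y^*\in[a,b]$ the vector $(y^*,-1,0)$ is polar to $\Omega$, so $y^*\in\mathcal L$. Near each nonzero point of the ray through $d_n$, the set $\Omega$ coincides with this ray, since the ratio $x_3/x_1=1/n$ isolates it. Hence $(s_n,-1,0)$ is a Fréchet normal along the ray, and $s_n\in\mathcal L$. Since $N(0;\Omega)$ is closed, $E\subset\mathcal L$. □

The next example shows that the factor $\theta$ is exact for every value in $(0,1)$.

*Example 4.1* Let $Y=\mathbb R\times\ell^2$ with its Hilbert norm, let $K>0$, and put $\varphi(u):=\sup_k(u_k-1/k)$. This function is convex, nonnegative and $1$-Lipschitz. Take $X=\Omega=\mathbb R$, $\bar x=0$, $\tau=0$ and

$$f(x)=x,\qquad F(x)=(x,0),\qquad\Lambda=\{(t,u):t\ge K\varphi(u)\}.$$

Then $v(t,u)=K\varphi(u)-t$ near $0$. Since $\varphi(se_k)=s-1/k$ for $s\ge1/k$, we get $\alpha=1$ and $\beta=\sqrt{1+K^2}$. Since $\varphi(\pm e_k/k)=0$, we have $\partial\varphi(0)=\{0\}$. So the only multiplier is $(-1,0)$.

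The unit normals to $\Lambda$ have the form $(-1,u^*)/\sqrt{1+\|u^*\|^2}$ with $\|u^*\|\le K$, and therefore $\theta\ge1/\beta$. Theorem 4.1 gives $\theta\beta\le1$. Hence the only multiplier has norm exactly $\theta\beta$.

*Example 4.2* Neither $\theta>0$ nor $\alpha<\infty$ can be dropped from Theorem 4.3(1). For the first, take $X=\Omega=\mathbb R$, $f(x)=x^2$, $F=0$ and $\Lambda=\{u\in\ell^2:|u_k|\le1/k\text{ for all }k\}$. Then $\alpha=0$ and $\mathcal L=\{0\}$, but $v=\delta_\Lambda$ is not Lipschitz near $0$. For the second, use the construction in the proof of Corollary 4.1 with $\varphi(w)=-\sqrt{\max\{w,0\}}$. Again $\mathcal L=\{0\}$ and $v$ is not Lipschitz near $0$.

## 5 Application to Lipschitzian programs with equilibrium constraints

Consider the mathematical program with equilibrium constraints (MPEC)

$$\begin{aligned}\min\quad&f(x)\\ \text{s.t.}\quad&g(x)\le0,\quad h(x)=0,\quad x\in\Omega,\\ &G(x)\ge0,\quad H(x)\ge0,\quad G(x)^TH(x)=0,\end{aligned} \tag{14}$$

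where $X$ is Asplund, $\Omega$ is closed, and $f$, $g:X\to\mathbb R^m$, $h:X\to\mathbb R^n$ and $G,H:X\to\mathbb R^l$ are locally Lipschitz. This is problem (1) with $F=(g,h,G,H)$ and

$$\Lambda=\mathbb R^m_-\times\{0\}\times\{(s,t)\in\mathbb R^l_+\times\mathbb R^l_+:s^Tt=0\}.$$

We give the image space the Euclidean norm.

**Definition 5.1** A vector $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ is an *M-multiplier* at $\bar x$ if

$$0\in\partial f(\bar x)+\partial\big(\langle\lambda^g,g\rangle+\langle\lambda^h,h\rangle-\langle\lambda^G,G\rangle-\langle\lambda^H,H\rangle\big)(\bar x)+N(\bar x;\Omega)$$

and the following sign conditions hold:

- $\lambda^g\ge0$ and $g(\bar x)^T\lambda^g=0$;
- $\lambda_i^G=0$ if $G_i(\bar x)>0$, and $\lambda_i^H=0$ if $H_i(\bar x)>0$;
- if $G_i(\bar x)=H_i(\bar x)=0$, then either $\lambda_i^G\lambda_i^H=0$ or both numbers are positive.

**Theorem 5.1** *Let $\bar x$ be a local minimizer of (14), and let $M$ be calm at $(0,\bar x)$ with modulus $\kappa$. Define $v$ by (2) with $U$ sufficiently small. Take $\tau>0$, or any $\tau\ge0$ if $\dim X<\infty$ and $\bar x$ is a strict local minimizer. Then $\alpha\le\kappa l_f$, and the following hold:*

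1. *Every finite $\nu\in[\alpha,\beta]$ is the norm of an M-multiplier. If $v$ is not Lipschitz near $0$, this includes every $\nu\ge\kappa l_f$.*
2. *If all M-multipliers have norm at most $\nu$, then $v$ is Lipschitz near $0$ with modulus at most $\nu$, and $d(\bar x,M(p))=O(\|p\|)$ as $p\to0$.*
3. *If there are at most countably many M-multipliers, then $v$ is Lipschitz near $0$ and directionally differentiable at $0$. If there is only one, then $v$ is strictly differentiable at $0$.*

*Proof* Since the image space is finite-dimensional, $D_N^*F(\bar x)(y^*)=\partial\langle y^*,F\rangle(\bar x)$ by [16, Theorem 1.90]. The sign conditions in Definition 5.1 say exactly that $(\lambda^g,\lambda^h,-\lambda^G,-\lambda^H)\in N(F(\bar x);\Lambda)$. So this change of signs maps the M-multipliers onto $\mathcal L$ and preserves norms. Now apply Lemma 4.1, Theorems 4.1 and 4.3, and Corollary 4.2 with $\theta=1$. □

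*Remark 5.1* Suppose that $X$ is finite-dimensional, the constraint functions are affine, and $\Omega$ is a finite union of convex polyhedra. Then $M$ is polyhedral, and hence calm by Robinson's theorem [20]. In this case Theorem 5.1 holds for every locally Lipschitz objective without a constraint qualification.

In finite dimensions, the absence of nonzero abnormal multipliers implies both calmness and boundedness of the M-multipliers. The following example shows that the hypotheses of assertion 2 are strictly weaker.

*Example 5.1* Consider

$$\min\ x_1+x_2\quad\text{s.t.}\quad -x_1\le0,\quad x_1\ge0,\quad x_2\ge0,\quad x_1x_2=0,$$

with $g(x)=-x_1$, $G(x)=x_1$ and $H(x)=x_2$. The origin is the only minimizer. Its M-multipliers are

$$(\lambda^g,\lambda^G,\lambda^H)=(s,1-s,1),\qquad0\le s\le1,$$

and they form a bounded set. On the other hand, $(1,-1,0)$ satisfies Definition 5.1 with $f$ replaced by $0$. It is a nonzero abnormal multiplier, so the conditions (MFCQ) and (RCQ) of [4] both fail. Theorem 5.1 still shows that $v$ is Lipschitz. Indeed, for $\tau=0$,

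$$v(w)=\max\{w_1,-w_2\}-w_3\quad\text{near }0.$$

Here $\alpha=\sqrt{3/2}$ and $\beta=\sqrt2$, and the norms of the M-multipliers fill exactly $[\alpha,\beta]$.

## 6 Conclusion

For a calm system with a finite-dimensional image space, the norms of the Lagrange multipliers include every finite number between the lower rate of decrease and the Lipschitz modulus of the localized value function. Outside this interval they can form an arbitrary closed set. With an infinite-dimensional image space, exact norms may be lost, and the factor $\theta$ measures the possible loss.

For nonconvex constraint sets, a bounded multiplier set for one objective does not imply MFCQ. If the system is calm and $\theta>0$, it still gives two of the usual consequences of MFCQ: the localized value function is Lipschitz, and all slightly perturbed systems are solvable.
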